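# Optimal Regret for Sums of Pseudo-1d Losses: Separable Convex Bandits Are as Easy as Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandit convex optimization on an arbitrary convex body in $\mathbb R^d$ when each loss is a sum of $m$ pseudo-1d terms, $f_t(w)=\sum_{i\le m}\ell_{t,i}(\langle x_{t,i},w\rangle)$. The directions are revealed, the convex functions $\ell_{t,i}$ are not, and only the sum is observed. We reduce this nonparametric problem to a linear bandit with $\tilde O(m)$ features. The resulting regret is $\tilde O(\sqrt{mdT})$, which is optimal for every $m\le d$. In particular, separable convex losses have minimax regret $\tilde\Theta(d\sqrt T)$ on every convex body for large $T$. The best bound previously available for them was the general $\tilde O(d^{3/2}\sqrt T)$, and general convex losses are known to be harder than linear ones. The behavior changes at $m=d$: for $d\le m\le d^2$, the minimax regret lies between $m^{1/4}d^{3/4}\sqrt T$ and $m^{1/3}d^{2/3}\sqrt T$, up to logarithms. For vector predictions $Wx_t$ with additive losses, a single algorithm attains the minimax rate $\min\{T,\sqrt m\,T^{3/4},m\sqrt{dT}\}$ in all regimes.

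## 1 Introduction

In bandit convex optimization, a learner repeatedly picks a point of a convex body in $\mathbb R^d$ and sees one value of a convex loss. Regret $\tilde O(d^{3/2}\sqrt T)$ is achievable over $T$ rounds (Bakhtiari et al., 2026), and $\Omega(d^{4/3}\sqrt T)$ is unavoidable (Rajaraman and Han, 2026). Linear losses cost only $\tilde\Theta(d\sqrt T)$. It therefore matters which kinds of structure remove the extra cost of convexity.

Saha et al. (2021) found one such structure. If the loss depends on $w$ through a single known scalar prediction, the regret is $\tilde O(\min\{\sqrt{dT},T^{3/4}\})$. They asked what happens when several decisions are made at once, and whether one algorithm can attain both terms of the minimum.

We study $m$ simultaneous decisions. Each has its own unknown convex cost, arbitrary convex constraints couple them, and the learner sees only the total cost. Resource allocation and convex-cost network flow have this form. On a product domain one could explore the coordinates independently. Under coupling constraints this is impossible, and a change in one term can be masked by changes in the others.

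Discretizing each coordinate gives a linear bandit, but its dimension grows polynomially with the accuracy, and the $\sqrt T$ rate is lost. Our main observation is that a suitable random contraction toward a common point makes *every* one-dimensional convex function lie, up to negligible error, in a known space of polylogarithmic dimension. One contraction factor serves all coordinates, so the action stays feasible. The dimensions then add.

Our contributions are the following, with logarithmic factors omitted.

1) An algorithm with regret $\sqrt{mdT}$, with high probability and against adaptive adversaries, and a matching lower bound for $m\le d$. This determines the minimax regret for separable convex losses.

2) The optimal rate $\min\{T,\sqrt m\,T^{3/4},m\sqrt{dT}\}$ for predictions $Wx_t$, attained by the same algorithm. This answers the first question of Saha et al. for additive losses, and the second for linear predictions.

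3) A change of regime at $m=d$. With $m=d^{1+\epsilon}$ terms, regret $d\sqrt T$ becomes impossible. On the other hand, a second algorithm improves $\sqrt{mdT}$ to $m^{1/3}d^{2/3}\sqrt T$, which beats the general convex bound for all $m<d^{5/2}$.

**Related Work.** Flaxman et al. (2005) analyzed one-point gradient descent. For $\sqrt T$ regret, the factor $d^{9.5}$ of Bubeck et al. (2017) was reduced to $d^{2.5}$ by Lattimore (2020) and to $d^{1.5}$ by Bakhtiari et al. (2026). We know of no better bound for separable losses on a general body. Lattimore (2021) obtained $\tilde O(d\sqrt T)$ for a single ridge term with a fixed unknown direction.

Contraction toward the mean by a *uniform* factor is the one-dimensional kernel of Bubeck et al. (2017), also used by Saha et al. We keep its convexity argument, but change the law of the factor and replace importance weighting by linear regression. The linear-bandit part is standard: exponential weights with an optimal design (Dani et al., 2007; Bubeck et al., 2012) and a confidence bonus (Bartlett et al., 2008). Chatterji et al. (2019) used finite-rank approximation for losses in a kernel space. The link between Gaussian exponential weights and gradient descent is discussed by van der Hoeven et al. (2018).

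Our lower bound for $m>d$ hides flat directions, as Rajaraman and Han do. It controls the posterior by a cheap conditioning in the spirit of Eldan (2020). The balancing step of our second algorithm is modeled on the optimality condition for log-concave projection (Dümbgen et al., 2011).

## 2 Problem Setup and Preliminaries

Fix a parameter space $\mathcal W$ and a horizon $T\ge2$. In round $t$ the adversary reveals a compact convex set $\mathcal K_t\subset\mathbb R^m$ and a measurable prediction map $g_t:\mathcal W\to\mathcal K_t$. It also chooses a hidden loss $\ell_t$. These choices may depend on earlier rounds. The learner plays $y_t\in\mathcal K_t$ and observes $Y_t\in[0,1]$ with conditional mean $\ell_t(y_t)$. Exact feedback is a special case. We assume:

**(A1) Additivity.** $\ell_t(y)=\sum_{i=1}^m\ell_{t,i}(y_i)$, where $\ell_{t,i}$ is convex on the $i$-th projection of $\mathcal K_t$.

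**(A2) Boundedness.** $0\le\ell_t\le1$ on $\mathcal K_t$.

**Additive pseudo-1d bandit convex optimization (APBCO).** The regret and the minimax regret are
$$\mathcal R_T(w)=\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(g_t(w))\big),\qquad \mathfrak R_T=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{w\in\mathcal W}\mathbb E\,\mathcal R_T(w).$$
We consider four models.

- *Linear.* $\mathcal W\subset\mathbb R^d$ is a convex body, $g_t(w)=X_tw$ with $X_t\in\mathbb R^{m\times d}$, and $\mathcal K_t=X_t\mathcal W$. Every action is realized by some $w_t\in\mathcal W$. We write $f_t(w)=\ell_t(X_tw)$.
- *Separable.* This is the linear model with $m=d$ and $X_t=I$.
- *Matrix.* $\mathcal W=\{W\in\mathbb R^{m\times d}:\|W\|_F\le1\}$, $g_t(W)=Wx_t$ with $\|x_t\|\le1$, and $\mathcal K_t=g_t(\mathcal W)$. In this model only, $\ell_t$ is assumed 1-Lipschitz.
- *Finite.* $\mathcal W$ is an arbitrary class of $N$ policies.

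**Notation.** We write $\langle P,h\rangle=\int h\,dP$ and $\|\cdot\|$ for the Euclidean norm. The constants $c,C$, and those in $O(\cdot)$, are universal. The notation $\tilde O$ hides powers of $\ln(mdT)$.

Call $\mu\in\mathcal K$ **central** if every affine $h\ge0$ on $\mathcal K$ satisfies $\max_{\mathcal K}h\le2mT\,h(\mu)$. We use three standard facts.

**(F1)** If $\bar y$ is the centroid of a $k$-dimensional compact convex set and $h\ge0$ is affine on it, then $h\le(k+1)h(\bar y)$. Hence every point of $(1-\frac1T)\mathcal K+\frac1T\bar y$ is central.

**(F2)** (Kiefer and Wolfowitz, 1960.) For bounded $\phi:\mathcal K\to\mathbb R^D$, there is a finitely supported *design* $\rho$ with $\phi(y)\phi(y)^\top\preceq2D\,\mathbb E_\rho[\phi\phi^\top]$ for all $y\in\mathcal K$.

**(F3)** $\langle Q,h\rangle\le\mathrm{KL}(Q\|P)+\ln\langle P,e^h\rangle$. Also, $\ln\mathbb Ee^X\le\mathbb EX+\mathbb EX^2$ when $|X|\le1$.

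## 3 Lower bounds for APBCO

The constructions in this section use Bernoulli feedback.

**Theorem 1 (Lower bounds for APBCO).**

(a) In the linear model with $m\le d$ and $\mathcal W=[-1,1]^d$, $\ \mathfrak R_T\ge c\min\{T,\sqrt{mdT}\}$.

(b) In the separable model on any convex body $\mathcal W$, $\ \mathfrak R_T\ge cd\sqrt T$ for all $T\ge T_0(\mathcal W)$.

(c) In the matrix model, $\mathfrak R_T\ge c\min\{T,\sqrt m\,T^{3/4},m\sqrt{dT}\}$.

These follow from a standard sign-testing argument, given in Appendix A.1. The next result shows that additivity no longer gives the linear-bandit rate once there are polynomially more terms than dimensions.

**Theorem 2 (More terms than dimensions).** In the linear model with $\mathcal W=[-1,1]^d$, $2\le d\le m\le d^2$ and $T\ge d^4$,
$$\mathfrak R_T\ge c\,m^{1/4}d^{3/4}\sqrt T\,/\,(\ln d)^{1/4}.$$

**Proof sketch.** Hide $w^*\in\{\pm1\}^d$ and split the coordinates into blocks of size $b\approx m/d$. In each block, place a quadratic centered at the posterior mean and nearly flat toward $w^*$, and add a slight slope toward $w^*$. This takes $O(b^2)$ terms per block. The quadratic raises the cost of exploration by about $\sqrt b$ while leaking no more information than the slope. That estimate needs a well-behaved posterior, which the adversary maintains by revealing a small amount of information. See Appendix A.2.

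## 4 An optimal algorithm for APBCO

**Theorem 3 (Regret bound for Algorithm 1).** Assume (A1) and (A2), and let $\delta\in(0,1)$. With a suitable prior and learning rate, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\sup_{w\in\mathcal W}\mathcal R_T(w)\le C\ln(2mT)\sqrt{mT\,\big(H+\ln(3/\delta)\big)}.$$
Here $H=d\ln T$ in the linear model, $H=\min\{md,\sqrt T\}\ln(2T)$ in the matrix model, and $H=\ln N$ in the finite model.

Together with the trivial bound $T$, this matches all three parts of Theorem 1 up to logarithms.

**Corollary 4.** On every convex body in $\mathbb R^d$, separable convex losses have minimax regret $\tilde\Theta(d\sqrt T)$ for all large $T$. The upper bound holds for every $T$ and does not depend on the body.

**Remark 1 (Integer flows).** Suppose $\mathcal W$ is given by a totally unimodular system with integer right-hand side, the losses are separable, and only integer points may be played. Interpolate each term linearly between integers. Every $w\in\mathcal W$ is the mean of a random integer point of $\mathcal W\cap[\lfloor w\rfloor,\lceil w\rceil]$, and playing that point gives an unbiased observation of the interpolated loss. So the expected regret is $\tilde O(d\sqrt T)$, whatever the capacities.

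### 4.1 Regime $m\le d$: Exponential weights with a low-rank kernel

Set $n=\lceil16\ln(2mT)\rceil$ and $D=1+m+2mn(n+1)$. Let $\lambda$ be the median of $2n+1$ independent uniform variables on $[0,1]$. Its density is proportional to $s^n(1-s)^n$ and its mean is $\frac12$. Given a center $\mu\in\mathcal K$, define
$$\tilde\ell(y)=\mathbb E\,\ell\big(\mu+\lambda(y-\mu)\big).$$
This is a convex function with values in $[0,1]$. By convexity,
$$\tilde\ell(y)\le\tfrac12\ell(\mu)+\tfrac12\ell(y),\qquad \langle\pi,\tilde\ell\rangle\ge\ell(\mu)\quad\text{whenever $\pi$ has mean }\mu.\tag{1}$$

**Lemma 5 (Low rank).** Let $\mu$ be central in $\mathcal K$. There is a bounded map $\phi:\mathcal K\to\mathbb R^D$, depending only on $\mathcal K,\mu,T$, with the following property. For every $\ell$ satisfying (A1) and (A2), some $\theta\in\mathbb R^D$ has $|\tilde\ell(y)-\langle\theta,\phi(y)\rangle|\le T^{-3}$ for all $y\in\mathcal K$.

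The reason is that, for a function $r$ of one variable,
$$\mathbb E\,r(\lambda u)\propto u^{-2n-1}\int_0^ur(s)s^n(u-s)^n\,ds.$$
For $u\in[u_0,\frac43u_0]$, replacing the upper limit by $u_0$ changes almost nothing. After that replacement the integral is a polynomial of degree $n$ in $u$, whatever $r$ is. We can therefore estimate $\tilde\ell$ as in a linear bandit.

> **Kernel step.** Input: $\mathcal K$, a central point $\mu$, a distribution $\pi$ on $\mathcal K$, and $\eta\le1/(16D)$.
> 1. Take $\phi$ from Lemma 5 and $\rho$ from (F2). Set $\gamma=8\eta D$, $\nu=(1-\gamma)\pi+\gamma\rho$ and $V=\mathbb E_\nu[\phi\phi^\top]$.
> 2. Draw $Z\sim\nu$ and $\lambda$ independently. Play $\mu+\lambda(Z-\mu)$ and observe $Y$.
> 3. Return $\hat\ell(y)=\phi(y)^\top V^+\phi(Z)\,Y$ and $B(y)=\phi(y)^\top V^+\phi(y)$, where $V^+$ is the pseudoinverse.

> **Algorithm 1.** Input: a prior $P_1$ on the parameters, and $\eta\le1/(16D)$. In round $t$:
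> 1. Let $a_t(w)=(1-\frac1T)g_t(w)+\frac1T\bar y_t$, where $\bar y_t$ is the centroid of $\mathcal K_t$.
> 2. Let $\pi_t$ be the law of $a_t(w)$ under $P_t$, and let $\mu_t$ be its mean.
> 3. Run the kernel step on $(\mathcal K_t,\mu_t,\pi_t,\eta)$ to obtain $\hat\ell_t$ and $B_t$.
> 4. Set $z_t=(\hat\ell_t-\eta B_t)\circ a_t$ and $dP_{t+1}\propto e^{-\eta z_t}dP_t$.

**Lemma 6.** With probability at least $1-\delta$, simultaneously for all distributions $Q$ on the parameters,
$$\langle Q,\mathcal R_T\rangle\le\frac{4\,\mathrm{KL}(Q\|P_1)+5\ln(3/\delta)}{\eta}+35\eta DT+3 .$$

**Proof sketch.** By (1), the regret is essentially at most twice the regret of $P_t$ on the smoothed losses. By Lemma 5, those losses are essentially linear in $D$ features. Lemmas 5 and 6 are proved in Appendix A.3.

**Proof of Theorem 3.** Let $H'=H+\ln(3/\delta)$ and $\eta=\sqrt{H'/(DT)}$. If $\eta>1/(16D)$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise it suffices to find, for each comparator $w$, a distribution $Q$ with $\mathrm{KL}(Q\|P_1)\le H$ whose total loss exceeds that of $w$ by $O(\sqrt{mTH'})$.

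In the finite model, take $P_1$ uniform and $Q$ a point mass.

In the linear model, take $P_1$ uniform and $Q$ uniform on $(1-\frac1T)w+\frac1T\mathcal W$. The divergence is $d\ln T$. By convexity and (A2), the excess loss is at most 1.

In the matrix model, extend $g_t$ to all matrices by projecting $Wx_t$ onto $\mathcal K_t$. Take $P_1=\mathcal N(0,\sigma^2I)$ with $\sigma^{-2}=\min\{md,\sqrt T\}$, and $Q=\mathcal N(W,s^2I)$ with $s\le\sigma$. The divergence is at most $\frac1{2\sigma^2}+md\ln(\sigma/s)$, and the excess loss is at most $Ts\sqrt m$. Choose $s=\sigma$ if $\sqrt T\le md$, and $s=\sigma/T$ otherwise. ∎

### 4.2 Larger $m$: Adding gradient estimates

Consider the linear model with $m\ge d$. A gradient has only $d$ coordinates, so we now estimate gradients in most rounds and use the kernel step rarely. Gradient estimation requires a Gaussian perturbation that is wide enough, feasible and cheap. The distribution $P_t$ may be too irregular to provide one.

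We therefore split the cumulative loss estimate into an arbitrary part $\chi$ and a convex part $\psi$. Convex functions are moved from $\chi$ to $\psi$ until the log-concave law $e^{-\psi}$ is essentially no more costly than $e^{-\chi}$ for any convex loss.

Let $U$ be uniform on $\mathcal W$, with mean $\bar w$. Set $\mathcal V=(1-\frac1T)\mathcal W+\frac1T\bar w$ and
$$p=\tfrac14(d/m)^{1/3},\qquad\Lambda=C_2\ln^2(2T),\qquad\eta=\frac{c_2\,p}{\Lambda^2\sqrt T},$$
where $C_2$ is a large constant and $c_2$ is a small one.

> **Algorithm 2.** Start with $\chi=\psi=0$ on $\mathcal V$. Throughout, $P$ and $Q$ have densities on $\mathcal V$ proportional to $e^{-\chi}$ and $e^{-\psi}$. In round $t$:
> 1. *Balance.* While some convex $\varphi:\mathcal V\to[0,1]$ has $\langle Q-P,\varphi\rangle>1/T$, replace $(\chi,\psi)$ by $(\chi-\varphi/T,\ \psi+\varphi/T)$.
> 2. Let $\mu$ be the mean of $Q$, and let $S=\mathrm{Cov}(Q)+T^{-4}\mathrm{Cov}(U)$.
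> 3. *With probability $p$:* run the kernel step with center $X_t\mu$ and with $\pi$ the image of $P$ under $X_t$. Add $2\eta\,\hat\ell_t(X_t\,\cdot)$ to $\chi$.
> 4. *Otherwise:* draw $G\sim\mathcal N(0,I)$ and set $\xi=S^{1/2}G/\Lambda$. If $\mu+\xi\in\mathcal W$ and $\|G\|\le\Lambda\sqrt d$, play $\mu+p\xi$ and set $\hat g=Y_t\Lambda S^{-1/2}G/p$. If not, play $\mu$ and set $\hat g=0$. Add $\eta\langle\hat g,\cdot-\mu\rangle$ to $\psi$.

The functions $\varphi$ can be taken from a fixed countable $L^1$-dense family.

**Theorem 7 (Regret bound for Algorithm 2).** In the linear model with $m\ge d$ and $T\ge m^2$, Algorithm 2 has $\mathbb E\,\mathcal R_T(w)=\tilde O(m^{1/3}d^{2/3}\sqrt T)$ for every $w\in\mathcal W$.

The proof is in Appendix A.4. It is the only one that uses a deep external result, a Gaussian comparison inequality for log-concave measures.

## 5 Conclusions and Future Work

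Sums of at most $d$ pseudo-1d losses have minimax regret $\tilde\Theta(\sqrt{mdT})$, and the upper bound holds under any convex constraints. Separable convex bandits are thus statistically no harder than linear bandits, up to logarithms.

Several questions remain. For $d<m\le d^2$, our bounds differ by a factor $(m/d)^{1/12}$, and the lower bound uses an adaptive adversary. The algorithms are explicit, but we do not know how to run them in time polynomial in $d$ on a general body. Finally, Lemma 5 is specific to terms of one variable, and we leave open sums of terms that each depend on a few variables.

## A Proofs

### A.1 Proof of Theorem 1

Fix $k\le T$, $\tau=\lfloor T/k\rfloor$, and $\alpha,r>0$ with $\alpha r\le1/(8\sqrt\tau)$. Draw $\omega$ uniformly from $\{\pm1\}^{k\times m}$. In the $j$-th phase of $\tau$ rounds, use the loss
$$\ell(y)=\tfrac14+\alpha\sum_i|y_i-r\omega_{ji}|.$$
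Leftover rounds have constant loss. Suppose that $\ell\le\frac34$ on the action set, and that some parameter predicts $r\omega_j$ in every phase $j$.

Flipping $\omega_{ji}$ changes the feedback mean by at most $2\alpha r$, in $\tau$ rounds only. The two laws of the interaction therefore have divergence at most $\frac{16}3(2\alpha r)^2\tau\le\frac13$, and total variation at most $\frac12$. So $\mathbb P(\omega_{ji}y_{t,i}\le0)\ge\frac14$ in each round of phase $j$. The expected regret is thus at least
$$mk\tau\alpha r/4\ge mT\alpha r/8.$$

(a) Let $k=\min\{\lfloor d/m\rfloor,T\}$, and let $X_t$ select the $j$-th group of $m$ coordinates in phase $j$. Take $r=1$ and $\alpha=\min\{\frac1{4m},\frac1{8\sqrt\tau}\}$.

(b) Translate $\mathcal W$ so that it contains $[-r,r]^d$ for some $r>0$. Take $k=1$ and $\alpha=1/(8r\sqrt T)$. Then $\ell\le\frac34$ for large $T$.

(c) Let $k=\min\{d,\lceil\sqrt T/m\rceil\}$, and let $x_t=e_j$ in phase $j$. Take $r=(mk)^{-1/2}$ and $\alpha=\min\{\frac1{4\sqrt m},\frac1{8r\sqrt\tau}\}$. The loss is 1-Lipschitz, and the regret is at least $c\min\{T/\sqrt k,\ m\sqrt{kT}\}$. This gives the claim. ∎

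### A.2 Proof of Theorem 2

For a law on $\{\pm1\}^{d'}$ with covariance $\Sigma$, define
$$\Phi=\operatorname{tr}\Sigma+\ln\det(I+\Sigma)\in[0,2d'].$$
Both terms are concave and increasing in $\Sigma$, so neither increases in expectation after an observation. Let $\mathsf h$ be the binary entropy in nats. Call the law **stable** if, for every event $E$ of probability $q\in(0,1)$, revealing whether $E$ holds lowers $\Phi$ in expectation by less than $32\,\mathsf h(q)$.

**Lemma 8.** Let $w$ have a stable law, and let $v=w-\mathbb Ew$.

(i) $\mathbb P(\langle u,v\rangle\ge s)\le e^{1-s^2/32}$ for all unit $u$ and $s>0$. In particular, $\Sigma\preceq CI$.

(ii) $\mathrm{Var}(v^\top Rv)\le C\|R\|_F^2$ for every symmetric $R$.

*Proof.* Let $E$ have probability $q\in(0,1)$, let $O$ be its indicator, and recall that $\mathsf h(q)\le q\ln(e/q)$.

Revealing $O$ lowers the trace in expectation by at least $q\|\mathbb E[v|E]\|^2$. So $\|\mathbb E[v|E]\|^2\le32\ln(e/q)$. Taking $E=\{\langle u,v\rangle\ge s\}$ proves (i).

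For (ii), put $A=I+\Sigma$ and $N_O=A^{-1/2}(\mathbb E[vv^\top|O]-\Sigma)A^{-1/2}$. Then $\mathbb EN_O=0$ and $I+\mathrm{Cov}(w|O)\preceq A^{1/2}(I+N_O)A^{1/2}$. The expected drop in the log-determinant is therefore at least
$$\mathbb E\big[\operatorname{tr}N_O-\ln\det(I+N_O)\big]\ge\frac{q\,\|N_1\|_F^2}{2(1+\|N_1\|_F)}\ge\frac q2\big(\|N_1\|_F-1\big).$$
Here we applied $x-\ln(1+x)\ge\frac{x^2}{2(1+|x|)}$ to each eigenvalue. Stability and $A\preceq CI$ now give
$$\|\mathbb E[vv^\top|E]-\Sigma\|_F\le C\ln(e/q).$$
For $\|R\|_F=1$ and $E=\{\pm(v^\top Rv-\operatorname{tr}R\Sigma)\ge s\}$, this yields $q\le e^{1-s/C}$, which proves (ii). ∎

If $m\le C_0d\ln d$, the theorem follows from Theorem 1(a) with $d$ terms. So assume $m>C_0d\ln d$ for a large constant $C_0$. Then $d$ and $b=\lfloor m/(2d)\rfloor$ are both large. We use $d'=b\lfloor d/b\rfloor\ge d/2$ coordinates, split into blocks $J$ of size $b$. Draw $w^*$ uniformly from $\{\pm1\}^{d'}$.

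**The adversary.** It tracks the posterior of $w^*$ given the past actions, feedback and revealed bits. This posterior does not depend on the learner's strategy or random seed.

Before each round, while the posterior is unstable, the adversary reveals whether a violating event holds. Each revelation shrinks the support, so the process ends. Since $\Phi\le2d'$, the expected total entropy of all revelations in the game is at most $d'/16$.

Let $\mathbb E_t$ denote expectation under the resulting stable posterior in round $t$. Set $\mu=\mathbb E_tw^*$ and $v=w^*-\mu$. Call a block *active* if $\mathbb E_t\|v_J\|^2=b-\|\mu_J\|^2\ge b/2$. Define
$$s_J=\mathbb E_t\|v_J\|^2+32\sqrt{b\ln d},\qquad S_J=\max\{s_J,\|v_J\|^2\}.$$
We have $\|v_J\|^2-\mathbb E_t\|v_J\|^2=-2\langle\mu_J,v_J\rangle$. Hence Lemma 8(i) gives, for a constant $C_1\ge1$,
$$\mathbb P_t(\exists J:S_J\ne s_J)\le d^{-2},\qquad\mathbb E_t(s_J-\|v_J\|^2)_+\le C_1\sqrt{b\ln d}.\tag{2}$$

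Let $\alpha=(b/\ln d)^{1/4}/(32\sqrt T)$ and $\kappa=\alpha\sqrt{b/\ln d}/(4C_1)$. Write $z$ for the restriction of $w-\mu$ to the active blocks. The loss is
$$f_t(w)=\frac12+\sum_{J\text{ active}}\Big[-\alpha\langle v_J,z_J\rangle+\kappa\Big(\|z_J\|^2-\frac{\langle v_J,z_J\rangle^2}{S_J}\Big)\Big].$$

**Admissibility.** Since $T\ge d^4$, we have $4d\max\{\alpha,\kappa\}\le\frac18$. Hence $f_t\in[\frac14,\frac34]$. By Lagrange's identity,
$$\|z_J\|^2-\frac{\langle v_J,z_J\rangle^2}{S_J}=\Big(1-\frac{\|v_J\|^2}{S_J}\Big)\sum_{i\in J}z_i^2+\frac1{S_J}\sum_{i<j\text{ in }J}(v_jz_i-v_iz_j)^2.$$
As rows of $X_t$, take the vectors $e_i$ and, for each pair within a block, all four vectors $(\pm1-\mu_j)e_i-(\pm1-\mu_i)e_j$. There are at most $2db\le m$ rows, and they depend only on $\mu$. The loss is a sum of convex functions of these linear forms.

**One round.** Fix any action $w$. Lemma 8(i) and $S_J\ge b/2$ give
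$$\mathbb E_tf_t(w)\ge\tfrac12+\kappa(1-C/b)\|z\|^2\ge\tfrac12+\tfrac\kappa2\|z\|^2.\tag{3}$$
At $w^*$, the quadratic part of block $J$ is at most $\kappa(s_J-\|v_J\|^2)_+$. By (2) and the choice of $\kappa$,
$$\mathbb E_tf_t(w^*)\le\tfrac12-\tfrac{\alpha b}4\,\#\{\text{active blocks}\}.\tag{4}$$

Next let $R$ be block diagonal with blocks $z_Jz_J^\top/s_J$. Then $\|R\|_F^2\le16\|z\|^2/b$. The value $f_t(w)$ equals a constant minus $\alpha\langle v,z\rangle+\kappa v^\top Rv$, plus an error. The error is at most $8\kappa\|z\|^2$, and it vanishes outside the event in (2). Using Lemma 8 and $\|z\|^2\le4d$,
$$\mathrm{Var}_t\big(f_t(w)\big)\le C(\alpha^2+\kappa^2/b)\|z\|^2\le C\alpha^2\|z\|^2.$$
The feedback therefore carries at most $\frac{16}3\mathrm{Var}_t(f_t(w))\le C\alpha^2\|z\|^2$ nats about $w^*$.

**Conclusion.** Let $\mathcal Z=\mathbb E\sum_t\|z\|^2$, summed over the learner's actions. Let $\mathcal I$ be the mutual information between $w^*$ and the whole history. The chain rule gives $\mathcal I\le d'/16+C\alpha^2\mathcal Z$.

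If $\mathcal I>d'/8$, then (3) and (4) give regret at least $\kappa\mathcal Z/2\ge c\kappa d'/\alpha^2$.

If $\mathcal I\le d'/8$, then independence of the prior coordinates and Pinsker's inequality give $\mathbb E\|\mu\|^2\le2\mathcal I\le d'/4$ in every round. So at least half of the blocks are active in expectation, and the regret is at least $\alpha d'T/8$.

Both bounds are at least $cd(b/\ln d)^{1/4}\sqrt T$. Some fixed $w^*$ attains this average. ∎

### A.3 Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** By centrality, each projection of $\mathcal K$ either is a point or has $\mu_i$ in its interior. So $\ell_i$ has a subgradient $\sigma_i$ at $\mu_i$. Define
$$r_i(y_i)=\ell_i(y_i)-\ell_i(\mu_i)-\sigma_i(y_i-\mu_i)\ge0,\qquad h(y)=1-\langle\sigma,y-\mu\rangle.$$
By (A2), $0\le\sum_ir_i(y_i)\le h(y)$ on $\mathcal K$. Since $h(\mu)=1$, centrality gives $r_i\le M:=2mT$.

The smoothing of the affine part of $\ell$ is affine, so it is spanned by the features $1,y_1,\dots,y_m$. It remains to treat each $r_i$ on each side of $\mu_i$.

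Fix $i$ and a sign. Let $R=\max_{y\in\mathcal K}\pm(y_i-\mu_i)$, and skip this side if $R=0$. Write $u=\pm(y_i-\mu_i)/R\in(0,1]$ and $r(u)=r_i(\mu_i\pm Ru)$. Convexity gives $0\le r(u)\le Mu$. We must approximate $\mathbb E\,r(\lambda u)$.

If $u\le(3/4)^n$, then $\mathbb E\,r(\lambda u)\le Me^{-n/4}$, and we approximate it by zero.

Otherwise $u$ lies in one of the $n$ cells $(u_0,\frac43u_0]$, where $u_0=(3/4)^j$ and $1\le j\le n$. Hoeffding's inequality gives $\mathbb P(\lambda>\frac34)\le e^{-(2n+1)/8}\le e^{-n/4}$. Hence $\mathbb E\,r(\lambda u)$ is within $Me^{-n/4}$ of
$$\mathbb E\big[r(\lambda u)\mathbf 1\{\lambda u\le u_0\}\big]=\frac{(2n+1)!}{(n!)^2}\,u^{-2n-1}\int_0^{u_0}r(s)s^n(u-s)^n\,ds.$$
On the cell, this is a linear combination of $u^{-n-1},\dots,u^{-2n-1}$. Take these $n+1$ functions, multiplied by the indicator of the cell, as features.

There are $D$ features in all. They are bounded and do not depend on $\ell$. The total error is at most $mMe^{-n/4}\le T^{-3}$. ∎

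**Lemma 9.** The kernel step has the following properties, for all $y\in\mathcal K$.

(i) $|\hat\ell(y)|\le1/(4\eta)$ and $B(y)\le1/(4\eta)$.

(ii) $\mathbb E\hat\ell(y)^2\le B(y)$ and $\langle\pi,B\rangle\le2D$.

(iii) $|\mathbb E\hat\ell(y)-\tilde\ell(y)|\le T^{-3}(1+\frac12\eta^{-1/2})$.

(iv) The expected loss incurred is at most $\langle\pi,\tilde\ell\rangle+\gamma$.

*Proof.* By (F2), $\phi(y)$ lies in the range of $V$ and $B(y)\le2D/\gamma=1/(4\eta)$. Cauchy–Schwarz then gives (i). Part (ii) follows from $Y^2\le1$ and $(1-\gamma)\langle\pi,B\rangle\le\operatorname{tr}(V^+V)\le D$.

For (iii), write $\mathbb E[Y|Z]=\tilde\ell(Z)=\langle\theta,\phi(Z)\rangle+e(Z)$ with $|e|\le T^{-3}$. Then
$$\mathbb E\hat\ell(y)=\langle\theta,\phi(y)\rangle+\mathbb E\big[\phi(y)^\top V^+\phi(Z)\,e(Z)\big].$$
The last term has absolute value at most $T^{-3}\sqrt{B(y)}$. Finally, the expected loss equals $\langle\nu,\tilde\ell\rangle$, which gives (iv). ∎

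**Proof of Lemma 6.** We may assume $\eta\ge1/T$, since otherwise the bound exceeds $T$. The point $\mu_t$ is central by (F1). We regard $\hat\ell_t$, $B_t$ and $\tilde\ell_t$ as functions of $w$ through $a_t$. Let $\mathbb E_t$ condition on the past and on the adversary's choices in round $t$. Put
$$\bar\ell_t=\mathbb E_t\hat\ell_t,\qquad K=\mathrm{KL}(Q\|P_1),\qquad L=\ln(3/\delta),\qquad U_t=\langle P_t,\hat\ell_t-2\eta\hat\ell_t^2\rangle.$$

Since $|\eta z_t|\le1$, (F3) gives the usual exponential-weights inequality
$$\sum_t\langle P_t-Q,z_t\rangle\le K/\eta+\eta\sum_t\langle P_t,z_t^2\rangle.$$
Using $z_t^2\le2\hat\ell_t^2+B_t$ and Lemma 9(ii), we obtain
$$\sum_tU_t\le\sum_t\langle Q,z_t\rangle+K/\eta+4\eta DT.\tag{5}$$

Each of the next three inequalities fails with probability at most $\delta/3$.

First, (F3) and Lemma 9 give $\mathbb E_t\exp(\eta(z_t(w)-\bar\ell_t(w)))\le1$ for every $w$. Integrate the product over $t$ against $P_1$, apply Markov's inequality, and use (F3) again. This gives, for all $Q$ at once,
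$$\sum_t\langle Q,z_t-\bar\ell_t\rangle\le(K+L)/\eta.\tag{6}$$

Second, $|U_t|\le\frac32\langle P_t,|\hat\ell_t|\rangle$. So $|\eta U_t|\le1$ and $\mathbb E_tU_t^2\le5D$. Also $\mathbb E_tU_t\ge\langle P_t,\bar\ell_t\rangle-4\eta D$. Applying (F3) to $-\eta U_t$ and then Markov's inequality gives
$$\sum_t\langle P_t,\bar\ell_t\rangle\le\sum_tU_t+9\eta DT+L/\eta.\tag{7}$$

Third, the same argument for $\eta\ell_t(y_t)$, together with Lemma 9(iv), gives
$$\sum_t\ell_t(y_t)\le\sum_t\langle P_t,\tilde\ell_t\rangle+9\eta DT+L/\eta.\tag{8}$$

By Lemma 9(iii), $|\bar\ell_t-\tilde\ell_t|\le T^{-2}$. Combining (5), (6) and (7) therefore yields
$$\sum_t\langle P_t-Q,\tilde\ell_t\rangle\le2(K+L)/\eta+13\eta DT+1.$$
Finally, $\ell_t(a_t(w))\le\ell_t(g_t(w))+1/T$, so (1) implies
$$\langle P_t,\tilde\ell_t\rangle-\ell_t(g_t(w))\le2\big(\langle P_t,\tilde\ell_t\rangle-\tilde\ell_t(w)\big)+1/T.$$
Average this over $Q$, sum over $t$, and add (8). ∎

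### A.4 Proof of Theorem 7

For a bounded convex set $\mathcal S$ with $0$ in its interior, let $\|z\|_{\mathcal S}=\inf\{s>0:z\in s\mathcal S\}$. We use three known facts.

**(F4)** (Bizeul and Klartag, 2025.) If $X$ is a centered log-concave vector in $\mathbb R^d$ with covariance $S$, and $G\sim\mathcal N(0,I)$, then $\mathbb E\|S^{1/2}G\|_{\mathcal S}\le C\ln(2d)\,\mathbb E\|X\|_{\mathcal S}$. Any polylogarithmic factor would suffice here, after enlarging $\Lambda$.

**(F5)** (Kannan et al., 1995.) $\|\mathrm{Cov}(U)^{-1/2}(w-\bar w)\|\le d+1$ for all $w\in\mathcal W$.

**(F6)** A centered real log-concave variable $X$ with $\mathbb EX^2\le c$ satisfies $\ln\mathbb Ee^X\le C\,\mathbb EX^2$.

Fix a round, after balancing. Write $f=f_t$ and $\tilde f(w)=\mathbb Ef(\mu+\lambda(w-\mu))$. Let $\Delta=\langle Q,\tilde f\rangle-f(\mu)$, which is nonnegative by (1).

**Lemma 10.** In a gradient round, for every $w\in\mathcal V$,
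$$\mathbb Ef(w_t)\le f(\mu)+\tfrac p4\Delta+O(1/T),\qquad\mathbb E\langle\hat g,w-\mu\rangle\le f(w)-f(\mu)+\tfrac p2\Delta+O(1/T).$$

*Proof.* Translate so that $\mu=0$. Choose $\sigma\in\partial f(0)$, and put $r(z)=f(z)-f(0)-\langle\sigma,z\rangle\ge0$ and $\Delta'=\Delta+1/T$.

*The perturbation is feasible and cheap.* Let $X\sim Q$ be independent of $U$, and let $X'=X+T^{-2}(U-\bar w)$. Then $X'$ is centered and log-concave, with covariance $S$. We have $x+(U-\bar w)/T\in\mathcal W$ for every $x\in\mathcal V$. Hence $X'\in\mathcal W$ and $f(X'/2)\le f(X/2)+1/T$. Jensen's inequality over $\lambda$ then gives $\mathbb E\,r(X'/2)\le\Delta'$.

Let $\mathcal S=\{z\in\mathcal W:r(z)\le\Delta'\}$. On $\mathcal W$ we have $\|z\|_{\mathcal S}\le1+r(z)/\Delta'$, so $\mathbb E\|X'\|_{\mathcal S}\le4$. By (F4),
$$\mathbb E\|\xi\|_{\mathcal S}\le C\ln(2d)/\Lambda.$$
The map $G\mapsto\|\xi\|_{\mathcal S}$ is a nonnegative supremum of linear forms, so its Lipschitz constant is at most $\sqrt{2\pi}$ times its mean. For large $C_2$, Gaussian concentration gives $\mathbb E\|\xi\|_{\mathcal S}^4\le1$ and $\mathbb P(\mathcal E)\ge1-T^{-20}$, where
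$$\mathcal E=\{\|\xi\|_{\mathcal S}<\tfrac14,\ \|G\|\le\Lambda\sqrt d\}.$$
On $\mathcal E$ the learner plays $p\xi$, and $r(s\xi)\le s\Delta'/4$ for $0\le s\le4$.

*An extension.* Let $F$ be the supremum of all tangent planes of $f$ at points of $\frac12\mathcal W$. It is convex, at most $f$ on $\mathcal W$, and equal to $f$ on $\frac12\mathcal W$. The slope $\sigma'$ of any such plane satisfies $\langle\sigma',y\rangle\le2$ for all $y\in\mathcal W$. So $F$ is Lipschitz, and both $|F(z)|$ and $|\langle\sigma,z\rangle|$ are at most $1+2\|z\|_{\mathcal S}+2\|{-z}\|_{\mathcal S}$.

Applying Cauchy–Schwarz on the complement of $\mathcal E$, we get for $s\in\{p,2p\}$
$$f(0)\le\mathbb EF(s\xi)\le f(0)+s\Delta/4+O(1/T).\tag{9}$$
Likewise $\mathbb Ef(w_t)=\mathbb EF(p\xi)+O(1/T)$. This proves the first claim.

*The gradient.* Gaussian integration by parts gives
$$g:=\mathbb E\nabla F(p\xi)=\mathbb E\big[F(p\xi)\Lambda S^{-1/2}G\big]/p.$$
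At $x=p\xi$, convexity gives $\langle\nabla F(x),w-x\rangle\le f(w)-F(x)$ and $\langle\nabla F(x),x\rangle\le F(2x)-F(x)$. Add these and use (9):
$$\langle g,w\rangle\le f(w)-f(0)+p\Delta/2+O(1/T).$$
On $\mathcal E$, the conditional mean of $\hat g$ given $G$ equals the integrand in the formula for $g$. By (F5), $\|S^{-1/2}w\|\le2(d+1)T^2$. Hölder's inequality therefore bounds $|\langle\mathbb E\hat g-g,w\rangle|$ by $CT^{-10}\Lambda dT^2/p=O(1/T)$. ∎

**The potential.** Let $P_0$ be uniform on $\mathcal V$, and define
$$\Gamma=\ln\langle P_0,e^{-\chi}\rangle+\ln\langle P_0,e^{-\psi}\rangle.$$
By Hoeffding's lemma, one balancing move changes $\Gamma$ by at most
$$-\frac{\langle Q-P,\varphi\rangle}T+\frac1{4T^2}\le-\frac3{4T^2}.$$
Balancing leaves $\chi+\psi$ unchanged, and $\Gamma\ge2\ln\langle P_0,e^{-(\chi+\psi)/2}\rangle$ by Cauchy–Schwarz. So balancing terminates. The function $\psi$ always remains convex, so $Q$ is log-concave. Since $\tilde f$ is convex with values in $[0,1]$, after balancing we have
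$$\Delta_P:=\langle P,\tilde f\rangle-f(\mu)\ge\Delta-1/T.\tag{10}$$

The center $X_t\mu$ is central, by (F1) for $\mathcal W$ and $d+1\le2m$. Also $\eta\le1/(16D)$, because $T\ge m^2$. So Lemma 9 applies. With (F3), it shows that a kernel round changes $\Gamma$ in expectation by at most
$$-2\eta\langle P,\tilde f\rangle+8\eta^2D+O(\eta/T).$$
In a gradient round, $\eta^2\hat g^\top S\hat g\le\eta^2\Lambda^4d/p^2\le c_2^2$. By (F6), the change in $\Gamma$ is then at most $C\eta^2\Lambda^4d/p^2$.

**The regret.** Fix $w^*\in\mathcal W$ and let $w'=(1-\frac1T)w^*+\frac1T\bar w$. Let $Q^*$ be uniform on $(1-\frac1T)w'+\frac1T\mathcal V$. On its support, $f_t\le f_t(w^*)+2/T$. The potential starts at zero, and by (F3) it ends at no less than $-\langle Q^*,\chi+\psi\rangle-2d\ln T$.

Define
$$A_t(w)=2p\big(\langle P,\tilde f\rangle-\tilde f(w)\big)-(1-p)\langle\mathbb E\hat g,w-\mu\rangle,$$
where $\mathbb E\hat g$ is the conditional mean in a gradient round. Comparing the upper and lower bounds on $\Gamma$, and using Lemma 9(iii), gives
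$$\mathbb E\sum_t\langle Q^*,A_t\rangle\le\frac{2d\ln T}\eta+C\eta T\Big(pD+\frac{\Lambda^4d}{p^2}\Big)+O(1).\tag{11}$$

By (1) and Lemma 10,
$$A_t(w)\ge f(\mu)-f(w)+2p\Delta_P-\tfrac p2\Delta-O(1/T).$$
By Lemmas 9(iv) and 10, the learner's expected loss in the round is at most
$$f(\mu)+p(\Delta_P+\gamma)+\tfrac p4\Delta+O(1/T).$$
In view of (10), its expected regret against $w$ in the round is thus at most $A_t(w)+p\gamma+O(1/T)$.

Since $p\gamma T=8\eta TpD$, it follows that $\mathbb E\,\mathcal R_T(w^*)$ is bounded by the right side of (11) with larger constants. Because $p^3m=d/64$, each term there is $\tilde O(d\sqrt T/p)=\tilde O(m^{1/3}d^{2/3}\sqrt T)$. ∎
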